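# RELAXATION IN ARBITRARY ORDER FOR PROBLEMS WITH STRICTLY CONVEX COSTS AND LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

A strictly convex, lower semicontinuous, cofinite cost is to be minimized under linear inequality constraints. We study the dual coordinate ascent method of Tseng and Bertsekas, with its inexact line search, under a constraint qualification that holds whenever the effective domain of the cost is polyhedral near one feasible point. We show that if every coordinate is relaxed infinitely often, in any order, then the primal vectors converge to the optimal solution and the dual costs converge to the optimal cost. The number of sweeps needed for a given accuracy is bounded independently of their lengths. We assume no continuity, strong convexity, or Bregman-type condition on the cost. For this class of costs and orders, local polyhedrality cannot be weakened. If a closed convex set is not polyhedral near one of its points, then, with three free variables adjoined, it is the domain of a (discontinuous) cost on which the method can fail although that point is feasible.

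## 1. Introduction

We are concerned with minimizing a strictly convex function, which need be neither differentiable nor separable, over a polyhedron. Quadratic programs, entropy maximization and convex network flow problems are of this kind. Dualizing the linear constraints gives a differentiable concave problem, which can be attacked one multiplier at a time. The methods of Hildreth [9], Bregman [5], and Censor and Lent [6] are classical examples. They are hard to analyze because the dual level sets may be unbounded and the dual optimum may not be attained.

Tseng and Bertsekas [15] analyzed such a method for cofinite costs that are continuous on their effective domain. Under a constraint qualification, they proved that the primal vectors converge for essentially cyclic and Gauss-Southwell orders. For convergence of the dual costs they needed either a strictly feasible point, or a domain with polyhedral closure and bounded directional derivatives near the solution. For strongly convex costs they allowed slowly lengthening cycles, but in general obtained only a convergent subsequence.

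More is known for special costs. Separable costs are treated in [14]. Luo and Tseng [11] prove convergence of the dual vectors in essentially cyclic order when the conjugate cost has a positive definite Hessian. The weakest natural requirement on the order, called *free steering*, is that each coordinate be relaxed infinitely often. It suffices for network flows [3], and it is studied for Bregman projections in [2].

The work closest to ours is that of Kiwiel [10], who proves free-steering convergence for the costs he calls B-functions. These are continuous on their domain and satisfy a version of Bregman's condition, which asks that the Bregman distance between a convergent sequence and its limit tend to zero. His class includes some costs that are not cofinite, but it does not contain the class of [15]. Conditions of Bregman's type hold on polyhedral domains and can fail on curved ones. Pauwels [12] shows that, for continuous Legendre functions on a compact domain, the original condition forces the domain to be a polytope.

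In this paper we show that neither continuity nor a condition of Bregman's type has to be assumed. Along sequences of ascending dual vectors, both follow from a constraint qualification weaker than the one used in [15]. We thus obtain convergence of the primal vectors and of the dual costs under free steering, with none of the additional hypotheses of [15]. The convergence is uniform over all orders when time is counted in sweeps. We also prove a converse, which identifies the closed domains for which such a theorem can hold.

In §2 we state the problem and our assumptions, and in §3 the algorithm and the main result. In §4 we prove two lemmas on the level sets of the dual functional, and in §5 we prove convergence. The converse is proved in §6. Appendix A compares our constraint qualification with earlier ones.

## 2. Problem and assumptions

The problem is

$$\textbf{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax\ge b,$$

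where $f:\Re^m\to(-\infty,\infty]$, $A$ is an $n\times m$ matrix, and $b\in\Re^n$. We write $C_f=\{x\mid f(x)<\infty\}$ and $X=\{x\mid Ax\ge b\}$. The norm $\|\cdot\|$ is Euclidean, and ri and cl denote relative interior and closure. For a convex set $S$ we put $\operatorname{cone}(S)=\{\lambda s\mid\lambda\ge0,\ s\in S\}$. We call $S$ *polyhedral at* $y\in S$ if it coincides with a polyhedral set in some neighborhood of $y$.

**ASSUMPTION A.** *$f$ is strictly convex, lower semicontinuous, and cofinite, that is, its conjugate $f^*$ is real-valued.*

This is Assumption A of [15] without continuity. It admits, for instance, the function equal to $x_1^2/x_2+\|x\|^2$ for $x_2>0$, to $0$ at the origin, and to $\infty$ elsewhere.

The amounts by which $b$ can be raised without losing feasibility form the convex set

$$U=\{u\in\Re^n\mid u\le Ax-b\ \text{ for some }x\in C_f\}.$$

**ASSUMPTION B.** *$C_f\cap X\ne\varnothing$, and the cone $K=\operatorname{cone}(U)$ is polyhedral.*

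Assumption B holds if $C_f$ is polyhedral at a single point of $C_f\cap X$. In particular it holds if $\operatorname{ri}(C_f)\cap X\ne\varnothing$. It also holds under the constraint qualification of [15], in the form in which the proof there uses it. These facts are verified in Appendix A. Assumptions A and B are in force through §5.

For every $M\ge0$, the definition of $f^*$ gives

$$f(x)\ge M\|x\|-\max_{\|t\|\le M}f^*(t)\qquad\forall\,x.\tag{2.1}$$

Hence $f$ is bounded below, its level sets are compact, and (P) has a unique optimal solution $x^*$. Define

$$L(x,p)=f(x)+\langle p,b-Ax\rangle,\qquad q(p)=\min_xL(x,p)=\langle p,b\rangle-f^*(A^{\mathrm T}p).$$

The dual problem is

$$\textbf{(D)}\qquad\text{maximize } q(p)\quad\text{subject to } p\ge0.$$

The function $f^*$ is continuously differentiable [13, Theorem 26.3 and Corollary 25.5.1]. The unique minimizer of $L(\cdot,p)$ is $x(p)=\nabla f^*(A^{\mathrm T}p)$, and it is characterized by $A^{\mathrm T}p\in\partial f(x(p))$ [13, Theorem 23.5]. The gradient of $q$ is

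$$d(p)=b-Ax(p).$$

For $z\in C_f$ we set

$$D(z,p)=L(z,p)-q(p)\ge0.$$

This is the Bregman distance between $z$ and $x(p)$ formed with the subgradient $A^{\mathrm T}p$. Since $x^*$ is feasible,

$$0\le D(x^*,p)\le f(x^*)-q(p)\qquad\forall\,p\ge0.\tag{2.2}$$

## 3. Relaxation algorithm and main result

The algorithm is that of [15]. Fix $\delta\in(0,1)$. An iteration passes from $p\ge0$ to a vector $\tilde p\ge0$ that differs from $p$ in at most one coordinate.

**RELAXATION ITERATION.** Select an index $s$ and let $\beta=d_s(p)$.

- If $\beta=0$, take $\tilde p=p$.
- If $\beta>0$, take any $\tilde p_s>p_s$ for which $0\le d_s(\tilde p)\le\delta\beta$.
- If $\beta<0$, take any $\tilde p_s\in[0,p_s]$ for which either $\delta\beta\le d_s(\tilde p)\le0$, or $\tilde p_s=0$ and $d_s(\tilde p)<\delta\beta$.

Such a step exists because $d$ is continuous and, by (2.2), $q$ is bounded above on the nonnegative orthant. We omit the stopping test, since the iteration leaves an optimal $p$ unchanged. Because $L$ is affine in $p$, the gain in dual cost is

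$$q(\tilde p)-q(p)=D(x(\tilde p),p)+(\tilde p_s-p_s)\,d_s(\tilde p),\tag{3.1}$$

and both terms on the right are nonnegative.

Let $p^0\ge0$ be given, let $p^{r+1}$ be obtained from $p^r$ by a relaxation iteration, and put $x^r=x(p^r)$. We consider two conditions on the order.

**ASSUMPTION C1 (Free Steering).** *Every index is selected infinitely often.*

**ASSUMPTION C2.** *There is an $\omega>0$ such that, at infinitely many iterations, the selected index $s$ satisfies*

$$|\min\{p_s,-d_s(p)\}|\ge\omega\max_i|\min\{p_i,-d_i(p)\}|.$$

Assumption C1 includes both the essentially cyclic order and the lengthening cycles of [15]. Since $\min\{p_i,-d_i\}=p_i-\max\{0,p_i+d_i\}$, Assumption C2 is the Gauss-Southwell rule of [15], imposed only infinitely often. A *sweep* is a set of consecutive iterations, of any length, in which every index is selected.

**PROPOSITION 1.** *Under Assumptions A and B the following hold.*

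(a) *Whatever the order of relaxation, $\{x^r\}$ converges to some $\bar x\in C_f$, and $f(x^r)\to f(\bar x)$.*

(b) *Under Assumption C1 or C2,*

$$x^r\to x^*,\qquad f(x^r)\to f(x^*),\qquad q(p^r)\to f(x^*).$$

*The multiplier of each constraint that is slack at $x^*$ vanishes from some iteration on.*

(c) *For every $\alpha\in\Re$ and $\epsilon>0$ there is an integer $N$, depending only on $f,A,b,\delta,\alpha,\epsilon$, with the following property. If $q(p^0)\ge\alpha$ and the first $r$ iterations contain $N$ disjoint sweeps, then $f(x^*)-q(p^r)\le\epsilon$ and $\|x^r-x^*\|\le\epsilon$.*

(d) *Suppose that Assumption C1 or C2 holds and that $\operatorname{ri}(C_f)\cap X\ne\varnothing$. Then the optimal solution set of* (D) *is nonempty, and the distance from $p^r$ to this set tends to zero. If $Ax>b$ for some $x\in C_f$, then $\{p^r\}$ is bounded and its limit points are optimal for* (D).

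Parts (b) and (d) contain the conclusions of Propositions 1 and 2 of [15]. In particular, in the setting of the latter proposition the entire primal sequence converges, and neither strong convexity nor a limit on the growth of the cycles is needed. The first assertion of (d) cannot be strengthened to boundedness of $\{p^r\}$; see the remark after Lemma 7.

## 4. Level sets of the dual functional

The two lemmas of this section do not involve the algorithm. The first says that the upper level sets of $q$ in the nonnegative orthant are bounded in the directions of $K$.

**LEMMA 1.** *For every $\alpha\in\Re$ there is a $c\ge0$ such that*

$$\langle p,u\rangle\le c\|u\|\qquad\text{whenever } u\in K,\ p\ge0,\ q(p)\ge\alpha.$$

**PROOF.** By Assumption B, $K$ has finitely many generators $u^1,\dots,u^J$, and after scaling they lie in $U$. Choose $z^j\in C_f$ with $u^j\le Az^j-b$. For $p$ as in the statement,

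$$\langle p,u^j\rangle\le\langle p,Az^j-b\rangle=f(z^j)-L(z^j,p)\le f(z^j)-\alpha.$$

By Carathéodory's theorem, each $u\in K$ is a nonnegative combination of linearly independent generators. There are finitely many such families, so the coefficients are bounded by a fixed multiple of $\|u\|$. The claim follows. Q.E.D.

The second lemma replaces both the continuity assumption of [15] and the Bregman-type condition of [10]. Its use of polyhedrality is related to the upper semicontinuity of convex functions on polytopes [8] and to [12, Proposition 2]. Here, however, the domain of $f$ may be curved at the limit point.

**LEMMA 2.** *Let $p^k\ge0$ and $z^k\in C_f$ be such that $\{q(p^k)\}$ is bounded below and $D(z^k,p^k)\to0$. Then the following hold.*

(a) *$\{z^k\}$ is bounded.*

(b) *If $z^k\to z$, then $z\in C_f$, $f(z^k)\to f(z)$, and $D(z,p^k)\to0$.*

(c) *$z^k-x(p^k)\to0$.*

The choice $z^k=x(p^k)$ always satisfies the hypothesis on $D$.

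**PROOF.** (a) Put $u^k=Az^k-b\in K$. We have

$$f(z^k)=q(p^k)+D(z^k,p^k)+\langle p^k,u^k\rangle.\tag{4.1}$$

The first two terms on the right are bounded, by hypothesis and (2.2). The third is at most $c\|Az^k-b\|$, by Lemma 1. Comparison with (2.1) for a large $M$ shows that $\{z^k\}$ is bounded. Since $f$ is bounded below, (4.1) also gives a constant $c_1\ge0$ with

$$\langle p^k,u^k\rangle\ge-c_1\qquad\forall\,k.\tag{4.2}$$

(b) By the proof of (a), $\{f(z^k)\}$ is bounded, so $z\in C_f$ by lower semicontinuity. Put $u=Az-b\in K$, fix $\eta\in(0,1)$, and let

$$w^k=u^k-(1-\eta)u.$$

We claim that $w^k\in K$ for all large $k$. Describe $K$ by finitely many inequalities $\langle a,\cdot\rangle\le0$. If $\langle a,u\rangle=0$, then $\langle a,w^k\rangle=\langle a,u^k\rangle\le0$. Otherwise $\langle a,w^k\rangle\to\eta\langle a,u\rangle<0$. This proves the claim.

Lemma 1 and (4.2) now give, for large $k$,

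$$(1-\eta)\langle p^k,u^k-u\rangle=\langle p^k,w^k\rangle-\eta\langle p^k,u^k\rangle\le c\|w^k\|+\eta c_1.$$

The right side tends to $\eta(c\|u\|+c_1)$. Since $\eta$ can be arbitrarily small,

$$\limsup_{k\to\infty}\,\langle p^k,u^k-u\rangle\le0.\tag{4.3}$$

Finally,

$$0\le D(z,p^k)=D(z^k,p^k)+\big[f(z)-f(z^k)\big]+\langle p^k,u^k-u\rangle.$$

Each of the three terms on the right has upper limit at most zero: the first by hypothesis, the second by lower semicontinuity, and the third by (4.3). Their sum is nonnegative, so each tends to zero.

(c) Suppose not. By (a), we may pass to a subsequence along which $z^k\to z$ and $x(p^k)\to x\ne z$. By (b), both points lie in $C_f$, and both $D(z,p^k)$ and $D(x,p^k)$ tend to zero. But

$$0\le D\Big(\frac{x+z}2,p^k\Big)=\frac{D(x,p^k)+D(z,p^k)}2-\Big[\frac{f(x)+f(z)}2-f\Big(\frac{x+z}2\Big)\Big],$$

and the bracket is a positive constant by strict convexity. This is a contradiction. Q.E.D.

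## 5. Convergence analysis

As in other free-steering analyses [2], [10], we show that the iterates cannot leave the vicinity of a limit point. We begin with a single iteration.

**LEMMA 3.** *Let $\alpha\in\Re$, $\bar x\in C_f$ and $\bar d=b-A\bar x$. There is an $\epsilon_0>0$ with the following property. Suppose that a relaxation iteration with index $s$ leads from $p$ to $\tilde p$, and that*

$$q(p)\ge\alpha,\qquad D(\bar x,p)\le\epsilon_0,\qquad q(\tilde p)-q(p)\le\epsilon_0.$$

*Then either $\bar d_s=0$, or*

$$\bar d_s<0,\qquad\tilde p_s=0,\qquad|\bar d_s|\,p_s\le2\,[q(\tilde p)-q(p)].\tag{5.1}$$

**PROOF.** Otherwise there are iterations leading from $p^k$ to $\tilde p^k$, $k=1,2,\dots$, that violate the conclusion and satisfy

$$q(p^k)\ge\alpha,\qquad D(\bar x,p^k)\to0,\qquad q(\tilde p^k)-q(p^k)\to0.$$

We may assume that they all have the same index $s$, and then $\bar d_s\ne0$. By (3.1), $D(x(\tilde p^k),p^k)\to0$. Apply Lemma 2(c), first with $z^k=\bar x$ and then with $z^k=x(\tilde p^k)$. It shows that $x(p^k)$ and $x(\tilde p^k)$ both tend to $\bar x$.

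Thus $d_s(p^k)$ and $d_s(\tilde p^k)$ both tend to $\bar d_s$, and their ratio tends to $1>\delta$. For large $k$, the only case of the relaxation iteration compatible with this is $d_s(p^k)<0$ and $\tilde p^k_s=0$. Hence $\bar d_s<0$, and (3.1) gives

$$q(\tilde p^k)-q(p^k)\ge|d_s(\tilde p^k)|\,p^k_s\ge\tfrac12|\bar d_s|\,p^k_s$$

for large $k$. So (5.1) holds after all, a contradiction. Q.E.D.

The estimate in the next lemma does not depend on the number of iterations. This is why the order of relaxation does not matter.

**LEMMA 4.** *Let $\alpha,\bar x,\bar d,\epsilon_0$ be as in Lemma 3. Let $p^r,\dots,p^k$ be consecutive iterates with $q(p^r)\ge\alpha$ and*

$$D(\bar x,p^r)+q(p^k)-q(p^r)\le\epsilon_0.$$

*Then*

$$D(\bar x,p^k)\le D(\bar x,p^r)+q(p^k)-q(p^r),\tag{5.2}$$

*and every index $i$ selected in passing from $p^r$ to $p^k$ satisfies*

$$\bar d_i\le0,\qquad\bar d_i\,p^k_i=0.\tag{5.3}$$

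**PROOF.** We show by induction that (5.2) holds with $j$ in place of $k$, for $j=r,\dots,k$. This is trivial for $j=r$. If it holds for some $j<k$, then Lemma 3 applies to the iteration from $p^j$ to $p^{j+1}$. Writing $s$ for its index and $G=q(p^{j+1})-q(p^j)$, we obtain

$$D(\bar x,p^{j+1})-D(\bar x,p^j)=\bar d_s\,(p^{j+1}_s-p^j_s)-G\le2G-G=G.$$

This completes the induction. Applying Lemma 3 to the last of these iterations at which $i$ is selected gives (5.3). Q.E.D.

**PROOF OF PROPOSITION 1.** (a) By (3.1) and (2.2), $q(p^r)$ increases to a finite limit $q^\infty\le f(x^*)$. By Lemma 2(a) and (b), there are a point $\bar x\in C_f$ and an infinite set $R$ of iteration numbers along which $x^r\to\bar x$ and $D(\bar x,p^r)\to0$.

Take $\alpha=q(p^0)$. For each sufficiently large $r\in R$, Lemma 4 applies to every $k\ge r$ and yields

$$\sup_{k\ge r}D(\bar x,p^k)\le D(\bar x,p^r)+q^\infty-q(p^r).$$

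The right side tends to zero along $R$. Therefore

$$D(\bar x,p^k)\to0\qquad\text{as }k\to\infty.\tag{5.4}$$

Lemma 2(c) gives $x^k\to\bar x$, and Lemma 2(b) gives $f(x^k)\to f(\bar x)$.

(b) The same application of Lemma 4 shows that each index selected infinitely often satisfies (5.3) for all large $k$. Under Assumption C1 this covers every index.

Suppose instead that Assumption C2 holds. If $i$ is selected infinitely often, then (5.3) and $d(p^k)\to\bar d$ imply $\min\{p^k_i,-d_i(p^k)\}\to0$. Eventually only such indices are selected. By Assumption C2, it follows that $\max_i|\min\{p^k_i,-d_i(p^k)\}|$ tends to zero along a subsequence. If $i$ is selected only finitely often, then $p^k_i$ is eventually equal to a constant $\bar p_i$, and so $\min\{\bar p_i,-\bar d_i\}=0$. Thus (5.3) again holds for every $i$ and all large $k$.

In both cases $\bar x$ is feasible and $\langle p^k,\bar d\rangle=0$ for large $k$. By (5.4),

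$$q(p^k)=f(\bar x)-D(\bar x,p^k)\to f(\bar x).$$

Hence $f(\bar x)=q^\infty\le f(x^*)$, so $\bar x=x^*$. The assertion about slack constraints follows from (5.3).

(c) By (2.2) and Lemma 2(c), there is an $\epsilon'\in(0,\epsilon]$ such that $p\ge0$ and $q(p)\ge f(x^*)-\epsilon'$ imply $\|x(p)-x^*\|\le\epsilon$.

We claim that, for some $\eta>0$, every sweep that starts with dual cost at least $\alpha$ and ends with dual cost below $f(x^*)-\epsilon'$ gains at least $\eta$. If not, there are such sweeps, possibly from different runs, leading from $\hat p^k$ to $\check p^k$ with gains $\eta_k\to0$. By Lemma 2, we may assume that $x(\hat p^k)$ converges to some $\hat x\in C_f$ and that $D(\hat x,\hat p^k)\to0$.

For large $k$, Lemma 4 applies to the $k$th sweep, with $\hat x$ in the role of $\bar x$. Every index is selected in a sweep, so $\hat x$ is feasible and $L(\hat x,\check p^k)=f(\hat x)\ge f(x^*)$. Consequently

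$$\epsilon'<f(x^*)-q(\check p^k)\le D(\hat x,\check p^k)\le D(\hat x,\hat p^k)+\eta_k\to0,$$

which is absurd. The claim follows, and any positive integer $N>(f(x^*)-\alpha)/\eta$ has the required property.

(d) We reduce the dual vectors modulo directions along which $q$ is constant, a device familiar from [1]. Take $\alpha=q(p^0)$, and let $c$ and $u^1,\dots,u^J$ be as in Lemma 1 and its proof. All the iterates lie in the polyhedron

$$\Pi=\{p\ge0\mid\langle p,u^j\rangle\le c\|u^j\|,\ j=1,\dots,J\}.$$

By [13, Theorem 19.1], $\Pi=\Pi_0+Z$, where $\Pi_0\subset\Pi$ is a polytope and

$$Z=\{z\ge0\mid\langle z,u\rangle\le0\ \ \forall\,u\in K\}.$$

Let $z\in Z$. The affine function $x\mapsto\langle z,Ax-b\rangle$ is nonpositive on $C_f$. It is nonnegative at a point of $\operatorname{ri}(C_f)\cap X$, so it vanishes on $C_f$. Hence $q(p+z)=q(p)$ for all $p$.

Write $p^r=\pi^r+z^r$ with $\pi^r\in\Pi_0$ and $z^r\in Z$. By (b), $q(\pi^r)\to f(x^*)$. Thus every limit point of the bounded sequence $\{\pi^r\}$ lies in the optimal set $P^*$ of (D). Since $P^*+Z\subset P^*$,

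$$\operatorname{dist}(p^r,P^*)\le\operatorname{dist}(\pi^r,P^*)\to0.$$

If $Ax>b$ for some $x\in C_f$, then $K=\Re^n$, and Lemma 1 shows that $\{p^r\}$ is bounded. Its limit points are optimal by (b). Q.E.D.

## 6. Necessity of local polyhedrality

We now show that polyhedrality at a feasible point cannot be replaced by a weaker property of a closed domain at that point, provided that free variables may be adjoined.

**PROPOSITION 2.** *Let $C\subset\Re^m$ be closed and convex, and let $y\in C$. The following are equivalent.*

(i) *$C$ is polyhedral at $y$.*

(ii) *For every $f$ satisfying Assumption A with $C_f=C\times\Re^3$, and every system $Ax\ge b$ with a solution in $\{y\}\times\Re^3$, every run of the algorithm that satisfies Assumption C1 has $x^r\to x^*$.*

*If* (i) *fails, a counterexample to* (ii) *can be chosen in which every line search is exact, $\{x^r\}$ does not converge, and $\lim q(p^r)<f(x^*)$.*

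We need three lemmas. The first extracts a sequence of linear functionals from the failure of (i). It is in the spirit of the characterization of polytopes in [8]. The final choice of a subsequence is a form of the sequential compactness of astral space [7].

**LEMMA 5.** *Let $C$ be a closed convex set that contains $0$ and is not polyhedral at $0$. Then there are vectors $\xi^k$, points $u^k\in C$ with $u^k\to0$, and a constant $c\ge0$ such that*

$$\langle\xi^k,u^k\rangle>4\quad\forall\,k,\qquad\limsup_{k\to\infty}\,\langle\xi^k,u\rangle\le c\|u\|\quad\forall\,u\in C.$$

**PROOF.** We first find closed convex sets $E_k\ni0$ and points $u^k\in C\setminus E_k$ with $u^k\to0$, such that each point of $C$ lies in all but finitely many $E_k$. If $C\setminus\frac12C$ contains points arbitrarily near $0$, take $E_k=\frac12C$.

Otherwise $2u\in C$ for all sufficiently small $u\in C$. By repeated doubling, $C$ then agrees with $\operatorname{cone}(C)$ near $0$. This cone is therefore closed and not polyhedral. Write it as $V+\operatorname{cone}(S)$, where $V$ is its lineality space and $S\subset V^\perp$ is a compact convex set lying in a hyperplane that misses $0$. Since $S$ is not a polytope, it has infinitely many extreme points. Choose extreme points $s^k$ that lie in pairwise disjoint open balls $B_k$.

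The convex hull $S_k$ of $S\setminus B_k$ is compact and does not contain $s^k$. So $E_k=V+\operatorname{cone}(S_k)$ is closed and contains no positive multiple of $s^k$. Each point of $C$ lies outside at most one $E_k$. Take $u^k=s^k/k$, discarding finitely many terms so that $u^k\in C$.

In either case, strict separation gives $\xi^k$ with $\langle\xi^k,\cdot\rangle\le4$ on $E_k$ and $\langle\xi^k,u^k\rangle>4$. Thus $\limsup_k\langle\xi^k,u\rangle\le4$ for all $u\in C$.

Now pass to a subsequence along which $\langle\xi^k,u\rangle$ has a limit in $[-\infty,\infty]$ for every $u\in\Re^m$. Such a subsequence exists by induction on the dimension. Indeed, this is clear if $\{\xi^k\}$ is bounded. If it is not, we may assume that $\|\xi^k\|\to\infty$ and $\xi^k/\|\xi^k\|\to\nu$. The limit is then infinite off the hyperplane $\nu^\perp$, and the induction hypothesis applies to the restrictions to $\nu^\perp$.

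The points where the limit is finite form a subspace, on which the limit is linear. On $C$ the limit is never $+\infty$. Hence it is at most $c\|u\|$ on $C$, for some $c\ge0$. Q.E.D.

The second lemma constructs costs with prescribed subgradients.

**LEMMA 6.** *Let $Y$ be a closed convex set, $\{y^j\}$ a bounded sequence in $Y$, and $\{\ell_j\}$ a sequence of affine functions. Let $h$ be real-valued, strictly convex and cofinite. Suppose that:*

(a) *for each $j$, the numbers $\ell_i(y^i)-\ell_j(y^i)$ are zero when $y^i=y^j$, and have a positive lower bound over the $i$ with $y^i\ne y^j$;*

(b) *$h(y^j)\le\ell_j(y^j)$ for all $j$;*

(c) *$\limsup_j\ell_j(x)\le h(x)$ for all $x\in Y$.*

*Then there is an $f\ge h$ satisfying Assumption A, with $C_f=Y$ and $\nabla\ell_j\in\partial f(y^j)$ for all $j$.*

**PROOF.** By (a) and the boundedness of $\{y^j\}$, there are $\mu_j\in(0,1]$ with $\mu_j\to0$ such that the functions

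$$h_j(x)=\ell_j(x)+\mu_j\|x-y^j\|^2$$

satisfy $h_j(y^i)\le\ell_i(y^i)$ for all $i,j$. Let $f$ be the supremum of $h$ and the $h_j$ on $Y$, and $\infty$ outside $Y$. Then $f$ is convex and lower semicontinuous.

By (c), at each point of $Y$ the supremum is attained by $h$ or by some $h_j$. Hence $C_f=Y$. At an interior point of a segment in $Y$, the attaining function is a strictly convex minorant of $f$, so $f$ is strictly convex. It is cofinite because $f\ge h$. Finally, $f\ge\ell_j$, with equality at $y^j$ by (b) and the choice of the $\mu_i$. Q.E.D.

The third lemma provides a cost in two variables on which exact relaxation takes long dual steps forever. It is a version of the spiral of Bolte and Pauwels [4, §5.2]. Let $T$ be the counterclockwise rotation of $\Re^2$ through a right angle. For $r\ge0$, put

$$\rho_r=1+2^{-r},\qquad\sigma_r=2^{-(r+1)^2},\qquad g^r=T^r(1,0),\qquad w^r=T^r(\rho_r,\rho_{r+1}),\qquad v^r=\sigma_rg^r.$$

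Then

$$w^{r+1}=w^r-\lambda_rg^r,\qquad\lambda_r=\rho_r+\rho_{r+2}\in(2,4),\qquad\langle g^r,v^{r+1}\rangle=0.\tag{6.1}$$

**LEMMA 7.** *There is a function $f_1:\Re^2\to[0,\infty)$ satisfying Assumption A such that $w^r\in\partial f_1(v^r)$ for all $r$.*

**PROOF.** Put $\gamma_r=2^{-r-1}\sigma_r$. We apply Lemma 6 with

$$Y=\Re^2,\qquad y^r=v^r,\qquad\ell_r(v)=\langle w^r,v\rangle-\gamma_r,\qquad h(v)=|v_1|+|v_2|+\|v\|^2.$$

We have $\ell_i(v^i)=\sigma_i\rho_{i+1}\ge\sigma_i+\sigma_i^2=h(v^i)$, which is (b). If $j>i$, then $\ell_j(v^i)\le\sigma_i\rho_{i+1}-\gamma_j$. If $j<i$, then $\ell_j(v^i)\le2\sigma_{j+1}-\gamma_j\le-\gamma_j/2$. So (a) holds with the lower bound $\gamma_j/2$. The limit points of $\{w^r\}$ are $(\pm1,\pm1)$, which gives (c). Q.E.D.

*Remark.* Minimize $f_1$ subject to the four constraints $\pm v_1\ge0$, $\pm v_2\ge0$, starting from a $p^0\ge0$ with $A^{\mathrm T}p^0=w^0$. By (6.1), raising the multiplier of $-\langle g^r,v\rangle\ge0$ by $\lambda_r$ at iteration $r$ is an exact line search, and the order is cyclic. Thus $\|p^r\|\to\infty$, although the cost is real-valued.

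To prove Proposition 2, we use the long steps of this spiral to move the dual vector toward the functionals of Lemma 5. One violated constraint is relaxed only at selected moments, when a tiny step satisfies it.

**PROOF OF PROPOSITION 2.** If (i) holds, then $C\times\Re^3$ is polyhedral at a feasible point, and (ii) follows from Appendix A and Proposition 1(b). Suppose that (i) fails. Translate so that $y=0$, and let $\xi^k,u^k$ be given by Lemma 5.

*Step 1: the constraints.* Write $x=(u,v,z)\in\Re^m\times\Re^2\times\Re$. We impose

$$\langle a,u\rangle-\langle g,v\rangle\ge0\quad\text{for all }a,g,\qquad\qquad z\ge1,\tag{6.2}$$

where $a$ and $g$ range over the signed coordinate vectors of $\Re^m$ and $\Re^2$, respectively. The solutions are the points $(0,0,z)$ with $z\ge1$.

*Step 2: a dual path.* We define $\pi^0=0$ and $\pi^{r+1}=\pi^r+\lambda_ra^r$, where the signed coordinate vectors $a^r$ are chosen as follows. Along the polygonal line through $0,\xi^1,0,\xi^2,0,\dots$, mark successive points at distance at most $1$ from each other, including all the vertices. For each marked point in turn, do two things.

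1. Use each of the $2m$ vectors $a$ for four consecutive steps.
2. While some coordinate of $\pi^r$ differs from that of the marked point by more than $4$, step toward the marked point in that coordinate.

The second stage terminates because $2<\lambda_r<4$. The first ensures that every pair $(a,g)$ equals $(a^r,g^r)$ for infinitely many $r$. The distance from $\pi^r$ to the current marked point is bounded by a constant depending only on $m$. By Lemma 5, there is therefore a $c'\ge0$ with

$$\limsup_{r\to\infty}\,\langle\pi^r,u\rangle\le c'\|u\|\qquad\forall\,u\in C.\tag{6.3}$$

For the same reason, and because $u^k\to0$, we have $3<\sup_r\langle\pi^r,u^k\rangle<\infty$ for all large $k$. After discarding finitely many $u^k$ and shrinking the others toward $0$, we may assume that

$$\sup_r\,\langle\pi^r,u^k\rangle=3,\qquad c'\|u^k\|+\|u^k\|^2\le1\qquad\forall\,k.\tag{6.4}$$

By (6.3), this supremum is attained, and at only finitely many $r$. Let $r_k$ be the last of them. Again by (6.3),

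$$\kappa_k=3-\sup_{r>r_k}\,\langle\pi^r,u^k\rangle>0.$$

Since $u^k\to0$, we have $r_k\to\infty$, and we may pass to a subsequence with $r_1<r_2<\cdots$. Put

$$\epsilon_k=2^{-k}\min\{1,\kappa_1,\dots,\kappa_k\},\qquad\zeta_r=\sum_{k:\,r_k<r}\epsilon_k.$$

Then $\sum_{j\ge k}\epsilon_j\le\min\{1,\kappa_k\}$ for every $k\ge1$.

*Step 3: the cost.* We apply Lemma 6 on $Y=C\times\Re$, with

$$h(u,z)=c'\|u\|+|z|+\|u\|^2+z^2,$$

to the following two families, merged into one sequence:

$$\begin{aligned}\ell_r(u,z)&=\langle\pi^r,u\rangle+\zeta_rz&&\text{at the point }(0,0),\\ \ell'_k(u,z)&=\ell_{r_k}(u,z)+\epsilon_k\big(z-\tfrac12\big)&&\text{at the point }(u^k,1).\end{aligned}$$

At $(0,0)$, every $\ell_r$ vanishes and every $\ell'_k$ is negative. At $(u^k,1)$ we have

$$\ell'_k(u^k,1)=3+\zeta_{r_k}+\epsilon_k/2.$$

Every other function in the two families is at most $3+\zeta_{r_k}$ at this point. For $\ell_r$ with $r\le r_k$ and $\ell'_j$ with $j<k$, this follows from (6.4). The remaining functions are bounded there by

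$$3-\kappa_k+\zeta_{r_k}+\sum_{j\ge k}\epsilon_j\le3+\zeta_{r_k}.$$

Moreover, the values of any one fixed function at $(u^k,1)$ tend to a limit at most $1$ as $k\to\infty$, whereas $\ell'_k(u^k,1)\ge3$. This proves hypothesis (a) of Lemma 6. Hypothesis (b) holds because $h(0,0)=0$ and, by (6.4), $h(u^k,1)\le3$. Hypothesis (c) follows from (6.3), $0\le\zeta_r\le1$, and $\epsilon_k\to0$.

Let $f_2\ge h$ be the resulting function, and put

$$f(u,v,z)=f_1(v)+f_2(u,z).$$

Then $f$ satisfies Assumption A, $C_f=C\times\Re^3$, and

$$(\pi^r,w^r,\zeta_r)\in\partial f(0,v^r,0),\qquad(\pi^{r_k},w^{r_k},\zeta_{r_k}+\epsilon_k)\in\partial f(u^k,v^{r_k},1).\tag{6.5}$$

*Step 4: the run.* The vectors $(a,-g)$ positively span $\Re^{m+2}$, so there is a $p^0\ge0$ with $A^{\mathrm T}p^0=(0,w^0,0)$. We proceed in rounds $r=0,1,\dots$. Round $r$ begins with $A^{\mathrm T}p=(\pi^r,w^r,\zeta_r)$, so that $x(p)=(0,v^r,0)$ by (6.5).

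If $r=r_k$ for some $k$, first raise the multiplier of $z\ge1$ by $\epsilon_k$. By (6.5), the primal vector becomes $(u^k,v^r,1)$. The corresponding partial derivative of $q$ falls from $1$ to $0$, so this is a relaxation iteration with exact line search.

Next, in every round, raise by $\lambda_r$ the multiplier of the constraint in (6.2) indexed by $(a^r,g^r)$. The corresponding partial derivative of $q$ is $\langle g^r,v\rangle-\langle a^r,u\rangle$. Before the step it equals $\sigma_r$, or $\sigma_r-\langle a^r,u^k\rangle$ if $r=r_k$. Both are positive, since the definition of $r_k$ gives $\langle a^{r_k},u^k\rangle<0$. After the step, $A^{\mathrm T}p=(\pi^{r+1},w^{r+1},\zeta_{r+1})$ and $x(p)=(0,v^{r+1},0)$. The partial derivative is then zero by (6.1). This too is a relaxation iteration with exact line search.

Every constraint is selected infinitely often. The last coordinate of the primal vector takes each of the values $0$ and $1$ infinitely often, so the primal sequence does not converge. Finally, $f(x^*)\ge\min_{z\ge1}h(0,z)=2$. At the beginning of round $r$, on the other hand,

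$$q(p)\le L(0,p)=f(0)+\zeta_r\le1,$$

because the construction in Lemma 6 gives $f_1(0)=f_2(0,0)=0$. (For $f_1$, use $f_1\ge0$, $f_1(v^r)=\sigma_r\rho_{r+1}\to0$, and lower semicontinuity.) Hence the dual costs stay below $f(x^*)$ by at least $1$. Q.E.D.

The cost just constructed is discontinuous on its domain, since $f_2(0,1)=2$ while $f_2(u^k,1)\ge3$. Proposition 2 therefore concerns the full class of costs and orders allowed by Assumptions A and C1. It does not assert that (i) is necessary for continuous costs, or for essentially cyclic orders.

## Appendix A

Here we verify the sufficient conditions for Assumption B given in §2.

Suppose that $C_f$ is polyhedral at some $y\in C_f\cap X$. We have

$$U=A(C_f-y)+W,\qquad W=\{u\mid u\le Ay-b\}.$$

Both summands are convex and contain $0$, so

$$K=A\operatorname{cone}(C_f-y)+\operatorname{cone}(W).$$

The cone generated by a convex set containing $0$ depends only on the part of the set near $0$. It is polyhedral when the set is polyhedral [13, Corollary 19.7.1]. Linear images and sums of polyhedral cones are polyhedral, so Assumption B holds. This applies to every $y\in\operatorname{ri}(C_f)\cap X$, since near such a point $C_f$ agrees with its affine hull.

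In [15] it is assumed that $C_f=P\cap Q$, where $P$ and $Q$ are convex, $\operatorname{cl}(P)$ is polyhedral, and there is a point $y\in P\cap\operatorname{ri}(Q)\cap X$. The proof of Proposition 1(a) there uses the fact that $C_f$ agrees with $\operatorname{cl}(P)\cap Q$ near each of its points. This is trivial when $P$ is closed. It follows from the continuity assumed in [15], through Lemma 1(a) of that paper, when $\operatorname{ri}(P)$ meets $Q$.

We regard this local identity as part of their hypothesis. Without it, any convex subset of a hyperplane $Q$ would qualify, with $P$ the union of that subset and an open half-space bounded by $Q$. The hypothesis would then amount to feasibility alone. With the identity, $C_f$ agrees near $y$ with the intersection of $\operatorname{cl}(P)$ and the affine hull of $Q$. So $C_f$ is polyhedral at $y$, and Assumption B holds.

Assumption B is strictly weaker. For example, it holds for every feasible problem in which $AC_f$ is polyhedral, since $U$ is then polyhedral. This includes the closed unit disc with the constraint $x_1\ge1$, although the disc is not polyhedral at its only feasible point.
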